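# THE MONTE CARLO ERROR OF PARTIALLY MARGINALIZED GIBBS SAMPLERS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A partially marginalized Gibbs sampler may carry its working parameter from one iteration to the next instead of redrawing it from its prior. We ask whether a diffuse proper working prior then gives nearly the same Monte Carlo error as the improper Haar prior. In general it does not. Throughout, the working parameter is a priori independent of the model parameters. For a Gaussian target with location working parameters, each updated once per iteration, every linear function has exactly the asymptotic variance that it has under the unexpanded Gibbs sampler, whichever proper prior is used. For a general target, any number of steps, and a working parameter in an amenable Lie group, we find the limit of the asymptotic variance as the prior becomes diffuse. The main assumptions are that the transformations preserve null sets and that the unexpanded sampler is irreducible and has finite asymptotic variance for the function of interest. Every autocorrelation converges to its Haar value, but the variance converges to the Haar variance plus a term of finite rank that does not depend on the shape of the prior. For two-step samplers and functions of an untransformed second component, no proper prior improves on this limit. Under spectral gap and moment conditions, the extra term is determined by the bias and drift that an incorrect improper prior produces.

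*Key words and phrases:* Amenable group, asymptotic variance, equivariance, Haar measure, marginal data augmentation, optional steps, partial marginalization, working parameters.

## 1. Carrying a Working Parameter Between Iterations

The output of a Markov chain Monte Carlo sampler is mostly used to compute averages. For a stationary sequence of draws $\psi^{(t)}$ from a target $\pi$, the precision of a long average is governed by the asymptotic variance

$$v(f)=\lim_{n\to\infty}\frac1n\operatorname{Var}W_n(f),\qquad W_n(f)=\sum_{t=1}^n f(\psi^{(t)}). \tag{1.1}$$

Marginal data augmentation (MDA) aims to improve a sampler by transforming $\psi$ with an unidentified working parameter $\alpha$ (Meng and van Dyk (1999); Liu and Wu (1999); van Dyk and Meng (2001)). In its best understood form there are two steps, and $\alpha$ is drawn from its prior in every iteration. Hobert and Marchev (2008) proved that, for functions of the untransformed component, the asymptotic variance then lies between that of the unexpanded sampler and that of the sampler with the Haar prior. Roy, Khare, and Hobert (2024) survey later work.

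The partially marginalized Gibbs (PMG) samplers of van Dyk (2010) are more flexible. Every component may be transformed, any step may condition on part of $\alpha$, and optional steps may update $\alpha$ alone. The value of $\alpha$ can then survive from one iteration to the next, and the draws of $\psi$ are generally not Markovian. Van Dyk compared such samplers through their autocorrelations. He found that optional steps can reduce these markedly, and he noted slowly decaying autocorrelations that shrink as the working prior is spread out. Gelfand, Carlin, and Trevisani (2001) studied the vanishing of autocorrelations in overparameterized multilevel models. Separately, van Dyk showed that a poorly chosen improper prior biases the draws.

Small autocorrelations need not have a small sum, and to our knowledge (1.1) has not been determined for PMG samplers. The spectral theory of multi-step Gibbs samplers (Chlebicka, Łatuszyński, and Miasojedow (2023); Mak and Hobert (2026)) does not determine it, since the spectral gap of the joint chain can vanish as the prior becomes diffuse.

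Our starting point is that $\alpha$ keeps a running total of the extra moves that it gives to $\psi$. A proper prior keeps this total bounded in probability, so the extra moves must eventually cancel. We compute the effect of this constraint on (1.1). It removes the entire gain for posterior means in van Dyk's illustration of the optional steps. It also shows that the slowly decaying autocorrelations and the bias under improper priors are governed by the same coefficients.

Section 2 describes the samplers and a Gaussian example. Section 3 introduces the conserved quantities behind the phenomenon, along with a variance formula. The main results are in Section 4, and Section 5 contains a short discussion. Proofs are in the Appendix.

## 2. Background

### 2.1. Partially marginalized Gibbs samplers

Let $\psi=(\psi_1,\ldots,\psi_P)$ have distribution $\pi$ on a product of standard Borel spaces. The *standard sampler* draws each $\psi_p$ in turn given the other components, $\psi_{-p}$. The working parameter lies in a Lie group $G$ with finitely many connected components. This group has a Borel action on each component of $\psi$, and we write $\tilde\psi=\alpha\psi$. A proper working prior $w$ gives the joint target $\pi\otimes w$.

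A PMG sampler has $S\ge P$ steps, the last $S-P$ of which are optional. Set $\psi_{-s}=\psi$ for $s>P$, and fix closed subgroups $H_1,\ldots,H_S$ of $G$.

STEP $s$: Redraw $(\psi,\alpha)$ from $\pi\otimes w$ given $C_s(\psi,\alpha)=(\alpha\psi_{-s},\ \alpha H_s)$.

In van Dyk's formulation $\alpha$ is a vector, and $H_s$ corresponds to the components of $\alpha$ that are sampled in step $s$. We record $\psi$ after step $S$, and we make three assumptions throughout.

**(A1)** Each map $\psi\mapsto\alpha\psi$ preserves the null sets of $\pi$.

**(A2)** The standard sampler is $\pi$-irreducible.

**(A3)** Every element of $G$ is a finite product of elements of $H_1,\ldots,H_S$.

For a vector working parameter, (A3) says that each component is sampled at least once.

Let $\mathcal I_s$ consist of the events that depend only on $\psi_{-s}$ and are unchanged, up to null sets, by each $h\in H_s$. Write $K_s=E_\pi(\,\cdot\mid\mathcal I_s)$. Step $s$ of the *Haar sampler* redraws $\psi$ from $\pi$ given $\mathcal I_s$. This is the orbit form of the group moves of Liu and Wu (1999) and Liu and Sabatti (2000). We write $v_0$, $v_w$, and $v_H$ for (1.1) under the standard, PMG, and Haar samplers.

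Proper priors $w_m$ are *diffuse* if, for $\alpha\sim w_m$ and each $g\in G$, the total variation distance between the distributions of $\alpha g$ and $\alpha$ tends to zero as $m\to\infty$. Examples are dilations of any density on $\mathbb R^J$, and inverse gamma priors on a scale parameter with shape tending to zero. Diffuse sequences exist whenever $G$ is amenable, in particular for location, scale, and location-scale groups (Bondar and Milnes (1981)).

### 2.2. Motivating example

**Gaussian Example.** Following van Dyk (2010), let $(\psi_1,\psi_2)$ be standard bivariate Gaussian with correlation $\varrho$. Take $\tilde\psi=(\psi_1+\alpha,\psi_2)$ and $\alpha\sim\mathrm N(0,\omega^2)$. MDA SCHEME 1 samples $\alpha$ in both steps, MDA SCHEME 2 only in the second step, and MDA SCHEME 3 only in an optional third step. PMG SCHEME 3 gives each component its own location parameter and samples both parameters in an optional third step.

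Under MDA SCHEME 2, the draws of $\tilde\psi_1$ form an autoregression with coefficient $(\varrho^2+\omega^2)/(1+\omega^2)$. It follows that the lag-$j$ autocorrelation of $\psi_2$ is

$$\frac{\varrho^2}{1+\omega^2}\left(1-\frac{1-\varrho^2}{1+\omega^2}\right)^{j-1},\qquad j\ge1. \tag{2.1}$$

These tend to zero uniformly as $\omega\to\infty$, and the Haar sampler gives independent draws. Yet their sum is $\varrho^2/(1-\varrho^2)$ for every $\omega$, including $\omega=0$.

With van Dyk's values $\varrho=0.95$ and $\omega^2=25$, no autocorrelation exceeds $0.035$, but $v_w(\psi_2)=v_0(\psi_2)\approx19.5$. MDA SCHEME 1 has the same lag-one autocorrelation and an asymptotic variance of about $1.07$.

## 3. Ledgers and Variances

### 3.1. What the working parameter records

A *character* is a continuous function $\chi:G\to\mathbb R$ with $\chi(gh)=\chi(g)+\chi(h)$. A *ledger* is a character together with real statistics $\ell_1,\ldots,\ell_S$ such that $\ell_s$ depends only on $\psi_{-s}$, $\ell_s-\ell_1\in L^2(\pi)$, and

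$$\ell_s(h\psi)=\ell_s(\psi)+\chi(h)\quad\text{almost surely, for each }h\in H_s. \tag{3.1}$$

Step $s$ conserves $\ell_s(\psi)+\chi(\alpha)$; see Lemma 2. Thus $\chi(\alpha)$ records the accumulated changes in the statistics $\ell_s$.

The characters that belong to ledgers form a vector space. Its dimension, $k\le\dim G$, is the *ledger dimension* of the sampler. If some step has $H_s=G$ and $G$ leaves $\psi_{-s}$ untransformed, then that step draws $\alpha$ from its prior, and (3.1) forces $k=0$. This is the setting of Hobert and Marchev (2008) and of the limit theory in Section 4.2 of van Dyk (2010). Our interest is in $k>0$.

**Gaussian Example.** MDA SCHEME 1 has $k=0$. MDA SCHEME 2 has the ledger $\chi(\alpha)=\alpha$, $\ell_1=0$, $\ell_2=\psi_1$, so $k=1$. PMG SCHEME 3 has $k=2$.

### 3.2. The variance of a sweep

All three samplers are *sweeps*. That is, they have a stationary distribution $\mu$, and step $s$ redraws the state from $\mu$ given a $\sigma$-field $\mathcal F_s$. Let $Z^{(t,s)}$ be the state after step $s$ of iteration $t$, and let $Z^{(t)}=Z^{(t,S)}=Z^{(t+1,0)}$.

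We work in $L^2(\mu)^S$, with $\langle x,y\rangle=\sum_sE(x_sy_s)$ and $x_+=\sum_sx_s$. A vector $x$ is *centered* if $E(x_s\mid\mathcal F_s)=0$ for every $s$. In that case

$$N_n(x)=\sum_{t=1}^n\sum_{s=1}^S x_s(Z^{(t,s)})$$

is a martingale with variance $n\|x\|^2$. A *decomposition* of $f$ is a centered vector $e$ with $e_+=f$.

Define $(Ux)_s=\sum_{r\ge s}x_r$. Then

$$\|U\|\le S,\qquad \langle Ux,y\rangle+\langle x,Uy\rangle=\langle x,y\rangle+E(x_+y_+),\qquad \langle Ux,x\rangle\ge\tfrac12\|x\|^2. \tag{3.2}$$

Given $e$ and a closed subspace $\mathcal V$, the Lax–Milgram theorem on $\mathcal V^\perp$ yields a unique $d=d(\mathcal V)$ with

$$d-e\perp\mathcal V,\qquad Ud\in\mathcal V. \tag{3.3}$$

The *space of the sweep* is the closure of the set of vectors

$$x=(F-\delta_1,\ldots,F-\delta_S),\qquad F\in L^2(\mu),\quad \delta_s\in L^2(\mathcal F_s,\mu). \tag{3.4}$$

**Lemma 1.** *Consider a stationary sweep with space $\mathcal V$, and let $f\in L^2(\mu)$ have mean zero. Then $n^{-1}\operatorname{Var}W_n(f)$ is bounded if and only if $f$ has a decomposition. In that case, with $d=d(\mathcal V)$, every $x$ in (3.4) satisfies*

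$$\|W_n(f)-N_n(d)\|\le2\|F\|+12S\sqrt n\,\|Ud-x\|, \tag{3.5}$$

*and hence $v(f)=\|d\|^2$.*

No spectral gap is needed. The proof uses the resolvent method of Kipnis and Varadhan (1986), with (3.2) in the role of the sector condition of Varadhan (1995). Stepwise martingale representations for Gibbs samplers appear in Greenwood, McKeague, and Wefelmeyer (1998) and in Berg, Zhu, and Clayton (2019).

From now on, $f\in L^2(\pi)$ satisfies $v_0(f)<\infty$, and we subtract its mean. Fix a decomposition $e_1,\ldots,e_P$ for the standard sampler and set $e_s=0$ for $s>P$. Since $E(e_s\mid\psi_{-s},\alpha)=0$, this is also a decomposition for the PMG and Haar samplers. In particular, $v_w(f)$ and $v_H(f)$ exist and are finite.

Denote the spaces of the three sweeps by $\mathcal V_0$, $\mathcal V_w$, and $\mathcal V_H$. We need one more space,

$$\mathcal V_*=\{(u-\ell_1,\ldots,u-\ell_S)\in L^2(\pi)^S:\ u\text{ is measurable and }(\chi;\ell_1,\ldots,\ell_S)\text{ is a ledger}\}.$$

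**Lemma 2.** **(i)** *For every ledger and every proper $w$, the quantity $\ell_s(\psi)+\chi(\alpha)$ is almost surely a function of $C_s$. Moreover, $\mathcal V_*\subset\mathcal V_w$.*

**(ii)** *A vector in $\mathcal V_*$ determines its character, and $\mathcal V_H$ consists of the vectors in $\mathcal V_*$ with character zero. Thus $\mathcal V_*$ is closed and contains $\mathcal V_H$ with codimension $k$.*

We define $v_*(f)=\|d(\mathcal V_*)\|^2$. This quantity involves no working prior.

## 4. Theoretical Results

### 4.1. The optional steps revisited

The cancellation in (2.1) is not special to two dimensions or to a Gaussian working prior.

**Theorem 1.** *Let $\pi$ be a nonsingular Gaussian distribution, and let $\tilde\psi=\psi+A\alpha$ for a matrix $A$ and $\alpha\in\mathbb R^J$. Suppose that each component of $\alpha$ is sampled in exactly one step, optional or not. Then $v_w(f)=v_0(f)$ for every linear $f$ and every proper working prior $w$.*

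When $w$ is Gaussian, this can also be obtained from autoregressive calculations of the kind in Green and Han (1992).

**Gaussian Example.** Theorem 1 applies to PMG SCHEME 3, which van Dyk (2010) used to illustrate the benefit of optional steps. Its short-lag autocorrelations are indeed smaller than those of the standard sampler. In the long run, however, it estimates both posterior means with exactly the same precision.

### 4.2. The diffuse limit

Choose $\eta_1,\ldots,\eta_k\in\mathcal V_*$ whose characters $\chi_1,\ldots,\chi_k$ form a basis of the ledger characters. Let $d^H=d(\mathcal V_H)$. Let $\check d$ be the same vector for the Haar sampler with its steps reversed, so that $U^*$ replaces $U$ in (3.3). Let $z_j$ be the unique vector with $z_j\perp\mathcal V_H$ and $Uz_j-\eta_j\in\mathcal V_H$. Set

$$B_j(f)=\langle\eta_j,d^H-e\rangle,\qquad \check B_j(f)=\langle\eta_j,\check d-e\rangle,\qquad M_{ij}=\langle\eta_i,z_j\rangle. \tag{4.1}$$

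Section 4.4 interprets $B$ and $\check B$ as biases and $M$ as a drift. We can now state the main result.

**Theorem 2.** *Assume (A1)–(A3) and $v_0(f)<\infty$, and let $w_m$ be any diffuse sequence of proper working priors.*

**(i)** *Each autocovariance of $f$ under the PMG sampler converges to its value under the Haar sampler.*

**(ii)** *The matrix $M+M'$ is positive definite, and*

$$\lim_{m\to\infty}v_{w_m}(f)=v_*(f)=v_H(f)+2\,\check B(f)'M^{-1}B(f). \tag{4.2}$$

**(iii)** *Suppose that each $\chi_j$ has a ledger with statistics in $L^2(\pi)$. Then $n_m^{-1}\operatorname{Var}W_{n_m}(f)\to v_*(f)$ whenever $n_m/\{1+\sum_j\operatorname{Var}_{w_m}\chi_j(\alpha)\}\to\infty$.*

By (i), the Haar sampler describes runs of fixed length. By (iii), it is $v_*$ that describes runs that are long relative to the prior variance of the characters.

The correction in (4.2) is absent when $k=0$, and only characters contribute to it. For example, every character of the one-dimensional location-scale group is a multiple of the log scale, so its two working parameters give $k\le1$.

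**Gaussian Example.** The correction can be negative. Take MDA SCHEME 3 and $f=\psi_2-\varrho\psi_1$. The standard sampler gives independent values of $f$, so Theorem 1 yields $v_w(f)=1-\varrho^2$ for every proper $w$.

The last step of the Haar sampler redraws $\psi_1$ given $\psi_2$. It therefore records $f=(1-\varrho^2)\psi_2-\varrho\epsilon$, where the $\epsilon\sim\mathrm N(0,1-\varrho^2)$ are independent of each other and of the draws of $\psi_2$. Hence $v_H(f)=(1-\varrho^2)(1+2\varrho^2)$. For this function and $\varrho\ne0$, every proper prior beats the Haar prior.

### 4.3. Bounds for every proper working prior

The next result requires neither diffuseness nor amenability.

**Theorem 3.** *Assume (A1)–(A3) and $v_0(f)<\infty$, and let $w$ be proper.*

**(i)** *For every $u\in L^2(\pi)$ and every ledger with statistics in $L^2(\pi)$,*

$$\operatorname{Cov}(f,u)^2\le v_w(f)\sum_{s=1}^SE(u-\ell_s)^2 .$$

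**(ii)** *If $S=P=2$ and $f$ is an $H_1$-invariant function of $\psi_2$, then*

$$v_H(f)\le v_*(f)\le v_w(f)\le v_0(f).$$

For MDA SCHEME 2 with a general target, the answer takes a simple form. Call a statistic $\ell(\psi_1)$ *equivariant* if, for some character $\chi$ and every $g\in G$, $\ell(g\psi_1)=\ell(\psi_1)+\chi(g)$ almost surely. Call it *invariant* if this holds with $\chi=0$.

**Corollary 1.** *Assume (A1) and (A2). Let $S=P=2$, with $H_1$ trivial, $H_2=G$, and $\psi_2$ untransformed. Suppose that the maximal correlation of $\psi_1$ and $\psi_2$ is less than one. For $f(\psi_2)\in L^2(\pi)$, consider*

$$\operatorname{Var}f+2\sup_\ell\frac{\operatorname{Cov}\{f(\psi_2),\ell(\psi_1)\}^2}{E\operatorname{Var}\{\ell(\psi_1)\mid\psi_2\}}, \tag{4.3}$$

*where $\ell$ is square integrable and $0/0=0$. This equals*

- *$v_0(f)$ if $\ell$ is unrestricted,*
- *$v_*(f)$ if $\ell$ ranges over the equivariant statistics, and*
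- *$v_H(f)$ if $\ell$ ranges over the invariant statistics.*

*If $G$ is amenable, then $v_*(f)$ is the infimum of $v_w(f)$ over all proper $w$.*

A working parameter is often chosen to move a slowly mixing statistic, such as the mean of some random effects or the log scale of some latent data. Such a statistic is equivariant. The Haar prior removes it from (4.3). Under MDA SCHEME 2, no proper prior does.

**Logistic Mixed Model.** Consider the slice sampler in Section 2.2 of van Dyk (2010) with one covariate, and assume (A2) and $v_0(\beta)<\infty$. It updates the auxiliary variables $V$, the random effects $b$, and then $(\beta,\tau^2)$. The working parameter acts by $\tilde b_i=b_i+\alpha$ and $\tilde\beta=\beta-\alpha$. Suppose that $\alpha$ is sampled only in the third step.

Given $(V,b)$, the fixed effect is uniform on an interval that moves by $-\alpha$ when every $b_i$ moves by $\alpha$. So $\chi(\alpha)=-\alpha$, $\ell_1=\ell_2=\beta$, and $\ell_3=E(\beta\mid V,b)$ form a ledger. Taking $u=\beta$ in Theorem 3 gives

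$$v_w(\beta)\ge\frac{(\operatorname{Var}\beta)^2}{E\operatorname{Var}(\beta\mid V,b)}\qquad\text{for every proper }w.$$

Narrow slices thus impose the same lower bound as they do without a working parameter. The samplers that van Dyk ran for this model use the flat prior and are not subject to this bound.

### 4.4. The link with incorrect improper priors

Consider the working prior $\exp\{\sum_j\theta_j\chi_j(\alpha)\}$ times Haar measure, and let $\ell^j_s$ be ledger statistics for $\chi_j$. Step $s$ conserves $\chi_j+\ell_s^j$, so this prior reweights the Haar draw by $\exp(-\sum_j\theta_j\ell_s^j)$. We call the resulting chain on $\psi$ the *tilted sampler*. In its step $s$, the increment of $\chi_j(\alpha)$ is minus the increment of $\ell_s^j$.

**Theorem 4.** *Assume (A1)–(A3) and $v_0(f)<\infty$, and suppose that the Haar sampler has an $L^2(\pi)$ spectral gap. Suppose also that the ledgers can be chosen so that $K_s\ell_s^j=0$ and $K_s\exp(c|\ell_s^j|)$ is bounded, for some $c>0$ and all $j$ and $s$. Then, for small $\theta$, the tilted sampler has a unique stationary density in $L^2(\pi)$. Under it,*

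$$E_\theta f-E_\pi f=\theta'B(f)+O(|\theta|^2),$$

*and the mean increment of $\chi_j(\alpha)$ per iteration is $(M'\theta)_j+O(|\theta|^2)$.*

Reversing the steps gives the same interpretation of $\check B$. The following reading of (4.2) is informal. A diffuse proper prior looks locally like a slightly tilted one. The tilts must supply enough drift to cancel the random walk of $\chi(\alpha)$, and in doing so they add bias to $W_n(f)$, of total order $\sqrt n$.

**Gaussian Example.** Take $\tilde\psi_1=\sqrt\phi\,\psi_1$ under MDA SCHEME 2, as in Appendix B of van Dyk (2010). The prior $\phi^{-\kappa_0-1}d\phi$ reweights the second step by $|\psi_1|^{2\kappa_0}$, which biases the mean of $\psi_2^2$ by $2\kappa_0\varrho^2$. For $\kappa_0=-0.2$ and $\varrho=0.95$ this is an underestimate of 36%, close to the 35% he reported for a prior with this tail.

The equivariant statistics are spanned by $\log|\psi_1|$, the sign of $\psi_1$, and constants. By symmetry only the first matters in (4.3) when $f=\psi_2^2$. Since $\operatorname{Cov}(\psi_2^2,\log|\psi_1|)=\varrho^2$,

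$$v_H(\psi_2^2)=2,\qquad \inf_wv_w(\psi_2^2)=2+\frac{2\varrho^4}{E\operatorname{Var}(\log|\psi_1|\mid\psi_2)}.$$

The bias coefficient $\varrho^2$ reappears, squared, in the cost of a proper prior.

## 5. Concluding Remarks

The ledger dimension can often be read from the updating scheme. When it is positive and the working prior is proper, autocorrelation plots can seriously understate the Monte Carlo error. In the example of Section 2.2, the first twenty autocorrelations suggest an asymptotic variance of $2.3$, whereas the true value is $19.5$. When only one component is transformed, sampling all of $\alpha$ along with that component makes $k=0$ and removes the correction in (4.2).

The limit theorem does not cover nonamenable groups, such as the general linear group in dimension two or more, although Theorem 3 does. We have not treated working priors that depend on $\psi$, or samplers with Metropolis–Hastings steps.

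## Appendix: Proofs

We use the following *truncation remark* several times. Suppose that $F$ and the $\mathcal F_s$-measurable $\delta_s$ are finite but not necessarily integrable, and that each $F-\delta_s$ is in $L^2(\mu)$. Then $(F-\delta_s)_s$ lies in the space of the sweep. Indeed, truncating $F$ and $\delta_s$ at $\pm c$ does not increase $|F-\delta_s|$, so dominated convergence applies as $c\to\infty$.

### A.1. Proof of Lemma 1

Let $\Pi_s=E(\,\cdot\mid\mathcal F_s)$, so that the transition operator is $T=\Pi_1\cdots\Pi_S$. For $F\in L^2(\mu)$, put $F_S=F$, $F_{s-1}=\Pi_sF_s$, and $d_s^F=F_s-F_{s-1}$. Then $d^F$ is centered, $d^F_+=F-TF$, and $(Ud^F)_s=F-F_{s-1}$. Hence

$$\langle Ud^F,y\rangle=E(Fy_+)\quad\text{for every centered }y. \tag{A.1}$$

Step $s$ leaves $F_{s-1}$ unchanged, so

$$N_1(d^F)=F(Z^{(1)})-TF(Z^{(0)}),\qquad \|W_n(F-TF)-N_n(d^F)\|\le2\|F\|. \tag{A.2}$$

If $\lambda>0$ and $F=(\lambda+I-T)^{-1}g$, then (A.1) and (3.2) give

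$$\lambda\|F\|^2+\tfrac12\|d^F\|^2\le E(Fg). \tag{A.3}$$

Suppose that $n^{-1}\operatorname{Var}W_n(f)$ is bounded. Let $c_j=E(fT^jf)$ and $r=1/(1+\lambda)$. Then

$$c_0+2\sum_{j\ge1}r^jc_j=(1-r)^2\sum_{n\ge1}r^{n-1}\operatorname{Var}W_n(f)$$

is bounded as $\lambda\downarrow0$. With $g=f$, the right side of (A.3) is $\sum_{j\ge0}r^{j+1}c_j$, and so it is bounded too. Thus $\lambda F\to0$ and $d^F$ stays bounded. Since $d^F_+=f-\lambda F$, any weak limit point of $d^F$ is a decomposition of $f$.

For the converse, first take any centered $y$ and apply (A.3) with $g=y_+$ and $\lambda=1/n$. By (A.1), its right side is at most $S\|d^F\|\|y\|$. Therefore $\|d^F\|\le2S\|y\|$ and $\|F\|\le S\sqrt n\|y\|$. Since $y_+=F/n+(F-TF)$, (A.2) gives

$$\|W_n(y_+)\|\le3\|F\|+\sqrt n\|d^F\|\le5S\sqrt n\|y\|. \tag{A.4}$$

Now let $f$ have a decomposition. The space $\mathcal V^\perp$ consists of the decompositions of zero, so $d=d(\mathcal V)$ is a decomposition of $f$. Given $x=(F-\delta_s)_s$ as in (3.4), put $y=d-d^F$. This vector is centered, and $(Ud^F-x)_s$ is $\mathcal F_s$-measurable. Thus

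$$\tfrac12\|y\|^2\le\langle Uy,y\rangle=\langle Ud-x,y\rangle,$$

so $\|y\|\le2\|Ud-x\|$. As $f=(F-TF)+y_+$, (A.2) and (A.4) bound the left side of (3.5) by $2\|F\|+(5S+1)\sqrt n\|y\|$. This proves (3.5). Divide by $\sqrt n$, let $n\to\infty$, and then let $x\to Ud$ to obtain $v(f)=\|d\|^2$. ∎

### A.2. Two lemmas on limits

Call a vector of functions of $(\psi,\alpha)$ *elementary* if it has the form $\{F-\delta_s(C_s)\}_s$, with $F$ and $\delta_s$ Borel and everywhere finite. Elementary vectors form a linear space. This space is stable under $x(\psi,\alpha)\mapsto x(\psi,g\alpha)$, because $C_s(\psi,g\alpha)$ is a function of $C_s(\psi,\alpha)$. Note also that

$$C_s(\psi,\alpha h)=C_s(h\psi,\alpha)\qquad\text{for }h\in H_s. \tag{A.5}$$

Fix a probability measure $\nu$ on $G$ that is equivalent to Haar measure.

**Lemma 3.** *If elementary vectors $\{F_n-\delta_{n,s}(C_s)\}_s$ converge $\pi\otimes\nu$-almost everywhere to $x\in L^2(\pi)^S$, then $x\in\mathcal V_*$. If no $F_n$ depends on $\alpha$, the character can be taken to be zero.*

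*Proof.* Run the stationary standard sampler independently of $\alpha\sim\nu$. Its step $p$ leaves $C_p$ unchanged, so the increment of $F_n(\cdot,\alpha)$ in that step converges almost surely to the increment of $x_p$.

Let $\Omega$ be the Borel set of pairs $(\psi^\circ,\psi)$ for which $F_n(\psi,\alpha)-F_n(\psi^\circ,\alpha)$ converges, for $\nu$-almost every $\alpha$, to a finite limit free of $\alpha$. Adding increments shows that $(\psi^{(0)},\psi^{(t)})\in\Omega$ almost surely for every $t$. By (A2), there is a $\psi^\circ$ with $(\psi^\circ,\psi)\in\Omega$ for $\pi$-almost every $\psi$.

Put $\Phi_n(\alpha)=F_n(\psi^\circ,\alpha)$. Then $F_n-\Phi_n$ converges almost everywhere to a function $u(\psi)$, and

$$\delta_{n,s}\{C_s(\psi,\alpha)\}-\Phi_n(\alpha)\longrightarrow \ell_s(\psi):=u(\psi)-x_s(\psi). \tag{A.6}$$

Fixing a typical $\alpha$ shows that $\ell_s$ has a version depending only on $\psi_{-s}$. Also, $\ell_s-\ell_1=x_1-x_s\in L^2(\pi)$.

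Fix $h\in H_s$. Right translations preserve the null sets of $\nu$, so by (A1) we may evaluate (A.6) at both $(h\psi,\alpha)$ and $(\psi,\alpha h)$. Subtracting and using (A.5) gives

$$\Phi_n(\alpha h)-\Phi_n(\alpha)\longrightarrow\ell_s(h\psi)-\ell_s(\psi)\quad\text{almost everywhere}.$$

The left side is free of $\psi$ and the right side is free of $\alpha$. The limit is therefore a constant, $\chi(h)$, and (3.1) holds.

The elements $g$ for which $\Phi_n(\alpha g)-\Phi_n(\alpha)$ converges almost everywhere to a constant $\chi(g)$ form a subgroup on which $\chi$ is additive. By (A3) this subgroup is $G$. The formula

$$\arctan\chi(g)=\lim_n\int\arctan\{\Phi_n(\alpha g)-\Phi_n(\alpha)\}\,\nu(d\alpha)$$

shows that $\chi$ is Borel, and Borel homomorphisms of Lie groups are continuous. So $(\chi;\ell_1,\ldots,\ell_S)$ is a ledger and $x\in\mathcal V_*$. If each $F_n$ is free of $\alpha$, then each $\Phi_n$ is constant and $\chi=0$. ∎

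The next lemma is an averaging argument in the spirit of the Hunt–Stein theorem; see Bondar and Milnes (1981). It averages the differences $F-\delta_s$ rather than $F$ itself, which is why a character can survive.

**Lemma 4.** *Let $w_m$ be diffuse, and let $x^m\in\mathcal V_{w_m}$ have bounded norms. Put $\bar x^m(\psi)=\int x^m(\psi,\alpha)\,w_m(d\alpha)$. Then every weak limit point of $\bar x^m$ in $L^2(\pi)^S$ lies in $\mathcal V_*$.*

*Proof.* Pass to a subsequence along which $\bar x^m\to x$ weakly. After a perturbation of norm at most $1/m$, we may assume that $x^m$ is elementary.

Let $\epsilon_m$ be the $\nu$-average over $g$ of the total variation distance between $w_m$ and its right translate by $g$. By bounded convergence $\epsilon_m\to0$. Choose integers $r_m\to\infty$ with $r_m\epsilon_m\to0$. For independent $g_1,\ldots,g_{r_m}\sim w_m$, define the elementary vector

$$y^m(\psi,\alpha)=\frac1{r_m}\sum_{i=1}^{r_m}x^m(\psi,g_i\alpha).$$

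Let $(\psi,\alpha)\sim\pi\otimes\nu$ be independent of the $g_i$. The distribution of $(\psi,g_1\alpha,\ldots,g_{r_m}\alpha)$ is within $r_m\epsilon_m$ of that of $(\psi,g_1,\ldots,g_{r_m})$ in total variation. Under the latter distribution, the summands are independent given $\psi$, with mean $\bar x^m(\psi)$. Hence

$$E\min(1,|y^m-\bar x^m|)\le r_m\epsilon_m+\|x^m\|/\sqrt{r_m}\longrightarrow0.$$

Fix values of the $g_i$ for which the same bound holds conditionally. Along a subsequence, $y^m-\bar x^m\to0$ almost everywhere.

By Mazur's lemma, there are finite convex combinations of $\{\bar x^m:m\ge n\}$ that converge to $x$ in norm as $n\to\infty$, and so almost everywhere along a further subsequence. The same combinations of the $y^m$ are elementary and converge almost everywhere to $x$. Lemma 3 completes the proof. ∎

### A.3. Proof of Lemma 2

**(i)** Consider the set of $\psi$ for which $h\mapsto\ell_s(h\psi)-\chi(h)$ is constant almost everywhere with respect to Haar measure on $H_s$. This set is Borel, is $H_s$-invariant, and depends only on $\psi_{-s}$. By Fubini's theorem it has probability one, and the constant equals $\ell_s(\psi)$ almost surely. Redefine $\ell_s$ on this set to be the constant. Then (3.1) holds at every point of the set, for all $h\in H_s$.

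Let $\gamma$ be a Borel choice of representative of the coset $\alpha H_s$. Since $\gamma^{-1}\alpha\in H_s$, almost surely

$$\ell_s(\psi)+\chi(\alpha)=\ell_s(\gamma^{-1}\alpha\psi)+\chi(\gamma),$$

which is a function of $C_s$. The case $\chi=0$ of this argument shows that every $\mathcal I_s$-measurable function is almost surely a function of $C_s$. The truncation remark with $F=u+\chi$ and $\delta_s=\ell_s+\chi$ gives $\mathcal V_*\subset\mathcal V_w$.

**(ii)** Suppose that $u-\ell_s=0$ for all $s$. Then no step of the standard sampler changes $u$, so $u$ is constant by (A2). Now (3.1), (A1), and (A3) give $\chi=0$. By linearity, a vector determines its character.

If $\chi=0$, each $\ell_s$ is $\mathcal I_s$-measurable, and the truncation remark places the vector in $\mathcal V_H$. Conversely, any $x\in\mathcal V_H$ is an almost sure limit of vectors $\{F_n(\psi)-\delta_{n,s}(\psi)\}_s$ with $\mathcal I_s$-measurable $\delta_{n,s}$. By the proof of (i), these agree $\pi\otimes\nu$-almost everywhere with elementary vectors having the same $F_n$. Lemma 3 shows that $x\in\mathcal V_*$ with character zero. Finally, a finite-dimensional extension of a closed subspace is closed. ∎

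### A.4. Proof of Theorem 1

We may take $\pi=\mathrm N(0,\Sigma)$ and $f=a'\psi$. Put $e_p=(\Sigma a)_p'(\Sigma^{-1}\psi)_p$ for $p\le P$, and $e_s=0$ for $s>P$. Since $E\{(\Sigma^{-1}\psi)_p\mid\psi_{-p}\}=0$, this is a decomposition of $f$.

Each $(Ue)_s$ is linear in $\psi=\tilde\psi-A\alpha$, and hence in $(\tilde\psi,\alpha)$. Every coordinate of $(\tilde\psi,\alpha)$ is sampled in exactly one step. We can therefore define a linear function $F$ by giving each coordinate sampled in step $s$ the coefficient that it has in $(Ue)_s$.

Then $F-(Ue)_s$ involves only coordinates that step $s$ holds fixed, so it is a function of $C_s$. By the truncation remark, $Ue\in\mathcal V_w$. Thus $d(\mathcal V_w)=e$ and $v_w(f)=\|e\|^2$. The same argument without working parameters gives $v_0(f)=\|e\|^2$. ∎

### A.5. Proof of Theorem 2

**(i)** Let $\Pi_s^m$ be conditional expectation given $C_s$ under $\pi\otimes w_m$. Conditional expectations are contractions, so it suffices to show that $\|\Pi_s^mg-K_sg\|\to0$ for each $g\in L^2(\pi)$. By Section A.3, $\Pi_s^mK_sg=K_sg$. We may therefore assume that $K_sg=0$ and, by approximation, that $g$ is bounded.

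Write $\Pi_s^mg=\delta_m(C_s)$ with $|\delta_m|\le\sup|g|$ everywhere, and let

$$\bar\delta_m(\psi)=\int\delta_m\{C_s(\psi,\alpha)\}\,w_m(d\alpha).$$

This depends only on $\psi_{-s}$. By (A.5) and diffuseness, $\bar\delta_m(h\psi)-\bar\delta_m(\psi)\to0$ uniformly in $\psi$ for each $h\in H_s$. By (A1), composition with $h$ is weak-star continuous on $L^\infty(\pi)$. Hence every weak-star limit point of $\bar\delta_m$ is $\mathcal I_s$-measurable, and $\|\Pi_s^mg\|^2=E(g\bar\delta_m)\to0$. This part is a version of the convergence to invariant posteriors studied by Stone (1970).

**(ii)** Write $d^m=d(\mathcal V_{w_m})$ and $d^*=d(\mathcal V_*)$. Let $x^m$ be the orthogonal projection of $d^*-e$ onto $\mathcal V_{w_m}$. The vector $d^*-e$ depends only on $\psi$ and is orthogonal to $\mathcal V_*$. So Lemma 4 gives

$$\|x^m\|^2=\langle d^*-e,\bar x^m\rangle\longrightarrow0.$$

Put $y=d^m-d^*$. By Lemma 2(i), $Uy\in\mathcal V_{w_m}$, and $d^m-e$ is orthogonal to this space. Therefore

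$$\tfrac12\|y\|^2\le\langle Uy,y\rangle=-\langle Uy,d^*-e\rangle=-\langle Uy,x^m\rangle\le S\|y\|\|x^m\|.$$

Thus $\|d^m-d^*\|\to0$, and Lemma 1 gives $v_{w_m}(f)\to v_*(f)$.

It remains to compute $d^*$. The vectors $z_j$ play the role of correctors in homogenization theory (Komorowski, Landim, and Olla (2012)). They exist by the Lax–Milgram theorem and satisfy $(z_j)_+=0$. They are linearly independent because the $\eta_j$ are independent modulo $\mathcal V_H$. Since $M_{ij}=\langle Uz_i,z_j\rangle$, (3.2) shows that $M+M'$ is their Gram matrix. It is therefore positive definite, and $M$ is invertible.

Let $a=-M^{-1}B$ and $d=d^H+\sum_ja_jz_j$. Then $Ud\in\mathcal V_*$, $d-e\perp\mathcal V_H$, and $\langle\eta_i,d-e\rangle=(B+Ma)_i=0$ for each $i$. Hence $d=d^*$.

Both $Ud^H$ and $U^*\check d$ lie in $\mathcal V_H$, while $z_j$ and $d^H-\check d$ are orthogonal to it. Using (3.2),

$$\langle d^H,z_j\rangle=\langle d^H,Uz_j\rangle=\langle d^H-\check d,Uz_j\rangle=\langle d^H-\check d,\eta_j\rangle=B_j-\check B_j.$$

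Consequently,

$$\|d^*\|^2=v_H(f)+2a'(B-\check B)+2a'Ma=v_H(f)+2\check B'M^{-1}B.$$

**(iii)** By the hypothesis and Lemma 2(ii), the vectors $x=(u-\ell_s)_s$ with $u,\ell_s\in L^2(\pi)$ are dense in $\mathcal V_*$. Given $\epsilon>0$, choose one with $\|Ud^*-x\|<\epsilon$, and let $\chi$ be its character.

For the PMG sampler, $x$ has the form (3.4) with $F=u+\chi-E_{w_m}\chi$, and $\|F\|=o(\sqrt{n_m})$. Since $\|d^m-d^*\|\to0$, (3.5) gives

$$\limsup_m\,n_m^{-1/2}\|W_{n_m}(f)-N_{n_m}(d^m)\|\le12S\epsilon.$$

Let $\epsilon\to0$ and use $\|d^m\|^2\to v_*(f)$. ∎

### A.6. Proofs of Theorem 3 and Corollary 1

For part (i) of the theorem, $x=(u-\ell_s)_s$ lies in $\mathcal V_w$. Hence $\langle d(\mathcal V_w),x\rangle=\langle e,x\rangle=E(fu)$, and the Cauchy–Schwarz inequality gives the result.

For part (ii), let $\mathcal V$ be any of $\mathcal V_H,\mathcal V_*,\mathcal V_w,\mathcal V_0$. It contains $(f,0)$ and every diagonal vector $(F,F)$. Thus $d=d(\mathcal V)$ has $d_+=f$, and

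$$d=2Ud-(f,0)-(d_2,d_2)\in\mathcal V.$$

So $d$ is the orthogonal projection of $e$ onto $\mathcal V$. The inclusions $\mathcal V_H\subset\mathcal V_*\subset\mathcal V_w$ give the first two inequalities. Choosing $e=d(\mathcal V_0)$ gives $v_w(f)\le\|e\|^2=v_0(f)$.

For the corollary, let $\bar\varrho<1$ be the maximal correlation. The standard sampler then has a spectral gap, so $v_0(f)<\infty$. Also,

$$(1-\bar\varrho^2)\operatorname{Var}\ell\le E\operatorname{Var}(\ell\mid\psi_2)$$

for square integrable $\ell(\psi_1)$. Given a ledger, this bounds the variances of the truncations of $\ell_2$ by $\|\ell_2-\ell_1\|^2/(1-\bar\varrho^2)$. Fatou's lemma, applied to the difference of two independent copies, shows that $\ell_2\in L^2(\pi)$, and hence that $\ell_1\in L^2(\pi)$.

Each of $\mathcal V_0$, $\mathcal V_*$, and $\mathcal V_H$ therefore has the form $\{x:x_1-x_2\in\mathcal W\}$. Here $\mathcal W$ is the closure of the set of differences $\ell(\psi_1)-g(\psi_2)$, with both terms square integrable and $\ell$ in the stated class. Let $Q$ be the projection onto $\mathcal W$. We have $e_1-e_2=2e_1-f$, $f\in\mathcal W$, and $e_1\perp f$, so

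$$\|d\|^2=\tfrac12\|f\|^2+\tfrac12\|Q(2e_1-f)\|^2=\|f\|^2+2\|Qe_1\|^2.$$

Finally, $E\{e_1(\ell-g)\}=E\{(f-e_2)\ell\}=\operatorname{Cov}(f,\ell)$ and $\min_g\|\ell-g\|^2=E\operatorname{Var}(\ell\mid\psi_2)$. Hence $\|Qe_1\|^2$ is the supremum in (4.3). The last assertion follows from Theorems 2(ii) and 3(ii). ∎

### A.7. Proof of Theorem 4

Changing $\eta_j$ by an element of $\mathcal V_H$ does not affect (4.1), so we take $\eta_j=(-\ell_s^j)_s$. Then $\langle\eta_j,e\rangle=0$. Put $\xi=\sum_j\theta_j\eta_j$ and $q_s=\exp(\xi_s)/K_s\exp(\xi_s)$. Step $s$ of the tilted sampler maps a density $p$ with respect to $\pi$ to $q_sK_sp$. The moment condition gives, uniformly in $\psi$,

$$K_s(q_s-1)^2=O(|\theta|^2),\qquad K_s(q_s-1-\xi_s)^2=O(|\theta|^4). \tag{A.7}$$

Let $T_H=K_1\cdots K_S$. By (A.7), one iteration acts on densities as $R_\theta=T_H^*+O(|\theta|)$ in $L^2(\pi)$ operator norm, and $R_\theta$ preserves integrals. For small $\theta$, the spectral gap makes $I-R_\theta$ invertible on mean-zero functions, with uniformly bounded inverse. So $R_\theta$ has a unique fixed point $p_0$ with integral one, and $p_0=1+O(|\theta|)$. Since $|p_0|\le R_\theta|p_0|$ with equal integrals, $|p_0|$ is also fixed, and hence $p_0\ge0$.

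By (A.7), the stationary density after step $s$ is

$$p_s=q_sK_sp_{s-1}=K_sp_{s-1}+\xi_s+O(|\theta|^2)\quad\text{in }L^2(\pi).$$

For every $y$ that is centered for the Haar sampler, it follows that

$$E_\theta N_1(y)=\langle\xi,y\rangle+O(|\theta|^2). \tag{A.8}$$

Write $f=F-T_HF$, so that $d^H=d^F$. The first identity in (A.2) also holds for the tilted sampler, by absolute continuity. Thus

$$E_\theta f=E_\theta N_1(d^H)=\theta'B(f)+O(|\theta|^2).$$

By Lemma 2(ii), $Uz_j=(u-\ell_s)_s$, where each $\ell_s-\ell_s^j$ is $\mathcal I_s$-measurable. So the increment of $\chi_j(\alpha)$ in step $s$ is also minus the increment of $\ell_s$. We have $\ell_{s+1}-\ell_s=(z_j)_s$ for $s<S$, and $\ell_1-\ell_S=(z_j)_S$. The increment over one iteration is therefore

$$N_1(z_j)+\ell_1(\psi^{(0)})-\ell_1(\psi^{(1)}).$$

The increment and $N_1(z_j)$ are integrable, because $\ell^j_s$, $(z_j)_s$, and $p_s$ are in $L^2(\pi)$. The remaining difference is thus integrable. Its two terms have the same distribution, so truncation shows that it has mean zero. By (A.8), the mean increment is $\langle\xi,z_j\rangle+O(|\theta|^2)=(M'\theta)_j+O(|\theta|^2)$. ∎
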